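# How Many Cyclic Shifts Does a Sparse Kronecker Classifier Need? Sharp Limits for Misaligned Signal Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The cyclic-shift sparse Kronecker product decomposition (SKPD) adds a shifted view of the image, so that a signal lying across patch boundaries needs fewer Kronecker terms. We study the limits of this mechanism. Any $V$ shifts may be fixed in advance, and $m$ terms may then be distributed among them to fit a rank-$R$ signal translated by an unknown offset.

For rank-one signals, the worst-case relative squared error is exactly $(1-m2^{-\rho})_+$, where $\rho$ is the Hamming covering radius of the set of shifts. For two-dimensional signals of bounded intensity, with patch side large compared with $V$, we find the optimal rate of decay in $V$ for every $R\le m<4R$. Its exponent climbs the staircase $\frac12,\frac23,\frac34,\dots,1,\dots,\frac43,\frac32,2$. The bounds match up to constants, except for a logarithmic gap at $m=2R$. For higher-order tensors under the same conditions, a Colonel Blotto game gives the exponent, up to an arbitrarily small loss and a number of extra terms independent of $R$. The lower bounds yield floors on Gaussian classification error that no sample size removes.

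## 1 Introduction

A signal region in a brain image has no reason to respect the grid on which the image is analyzed. Patch-based models are sensitive to this, because moving a pattern by one voxel can split it among several patches. Such sensitivity is familiar for subsampled transforms (Simoncelli et al., 1992), and a standard remedy is to combine shifted copies of the transform (Coifman and Donoho, 1995).

SKPD (Wu and Feng, 2023) writes a coefficient image as a short sum of Kronecker products. On a single grid, the best approximation comes from a singular value decomposition (Van Loan and Pitsianis, 1993), and Fuller, Español and Kilmer (2026) give recent structural bounds on the number of terms. Cai, Chen and Xiao (2019) mix terms with different patch sizes. Huang, Chen and Zhang (2025) instead mix two grids, one displaced by half a patch along every axis. Their Theorem 2 supports this choice with a displaced block of ones. It is one term of their model, whereas $m<4$ unshifted terms leave a relative squared error of at least $1-m/4$.

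That theorem is the closest earlier result. It concerns one grid and a signal placed exactly where the second grid expects it. It leaves open what happens at other offsets, and how much more or better shifts could achieve. Terms from different grids can cancel one another, so a singular value decomposition no longer answers these questions. We know of no earlier lower bound for such sums.

We give three answers.

1. For unrestricted rank-one signals, choosing shifts is exactly a covering-code problem (Theorem 1). With fewer shifts than the patch side, the worst-case error equals that of unshifted SKPD.
2. For two-dimensional signals of bounded intensity on large patches, we find the optimal exponent for every rank and every number of terms (Theorem 2). For instance, three terms fit a rank-one signal with squared error of order $V^{-2}$. Selecting the best single view cannot beat $1/(V\log V)$.
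3. For higher-order tensors in the same setting, a Blotto game governs the exponent at large rank (Theorem 3). In three dimensions and below $8R$ terms, the best rate $V^{-3}$ is attainable exactly when $m\ge6R$ (Theorem 4).

Section 2 sets up the model and our construction. Section 3 states the results, Section 4 applies them to classification, and Section 5 lists what remains open. The theorems are proved in the supplementary material.

## 2 Methodology

### 2.1 Model Setup

We consider tensors of order $k\ge2$, with $P$ patches of side $L\ge2$ along each axis. Put $[L]=\{0,\dots,L-1\}$. A voxel is written $Ln+u$, with $n\in\mathbb Z_P^k$ and $u\in[L]^k$. The *column* of $\mathbf C$ at $u$ is the vector
$$\mathbf C[u]=(\mathbf C(Ln+u))_{n\in\mathbb Z_P^k}.$$
These are the columns of the usual SKPD rearrangement. Thus $(\mathbf A\otimes\mathbf B)[u]=\mathbf B(u)\mathbf A$ and $\|\mathbf C\|_F^2=\sum_u\|\mathbf C[u]\|^2$.

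We write $\phi_n$ for the unit vector at the patch index $n$, $e_i$ for the $i$th coordinate direction, and $|b|$ for the $\ell_1$ norm of a vector $b$. Logarithms have base 2.

### 2.2 Cyclic-Shift Mechanism with Many Views

Define the cyclic shifts $(T_s\mathbf C)(x)=\mathbf C(x-s)$ and $(\tau^c\mathbf A)(n)=\mathbf A(n-c)$. A shift by whole patches can be absorbed into $\mathbf A$. A *view* is therefore an element of $\mathbb Z_L^k$, which we represent in $[L]^k$. For such $s$,
$$
(T_s(\mathbf A\otimes\mathbf B))[u]=\mathbf B(u-s\bmod L)\,\tau^{\varepsilon_s(u)}\mathbf A,
\qquad \varepsilon_s(u)_i=\mathbf 1\{u_i<s_i\}. \tag{1}
$$
The level sets of $\varepsilon_s$ are the *cells* of the view.

For a nonempty set $S$ of views, the $m$-term model is
$$
\mathcal M_m(S)=\Big\{\sum_{j=1}^mT_{s_j}(\mathbf A_j\otimes\mathbf B_j):\ s_1,\dots,s_m\in S\Big\}.
$$
Views may repeat, and the factors are unrestricted. The model of Huang, Chen and Zhang, with $R$ terms per view, lies in $\mathcal M_{2R}(\{0,(L/2,\dots,L/2)\})$. Our lower bounds remain valid under any sparsity constraint or penalty.

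The true coefficient is $\mathbf C^*=T_t\mathbf C$, where $\mathbf C$ is a sum of $R$ Kronecker products. The offset $t$ is unknown and common to all subjects. The set $S$ is fixed first, but the $m$ active views may depend on $\mathbf C^*$. Thus $V=|S|$ counts the rearrangements of the data that are examined, and $m$ measures the size of the fitted model.

### 2.3 A Construction from Anisotropic Grids

Let $\Delta=\{a\in[0,1]^k:|a|=1\}$. A *tile* is a pair $(a,\psi)$ with *type* $a\in\Delta$ and signs $\psi\in\{+,-\}^k$. The type divides the resolution of a grid of views among the axes. The signs say in which direction the offset is rounded to that grid.

A vector $b\in[0,\infty)^k$ *hits* the type $a$ on axis $i$ if $a_i\le b_i$. For $\omega\in\{+,-\}^k$, the tile *survives* $(b,\omega)$ if $\psi_i=\omega_i$ on every axis that is hit. A list of tiles is an *$(R,\alpha)$-cover* if at least $R$ of them survive $(b,\omega)$, for every $\omega$ and every $b$ with $|b|<\alpha$.

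**Algorithm 1 (Views and approximant).** The input is a list of at most $m$ tiles $(a^j,\psi^j)$ and a budget $V>3^km$.

1. Put $N=V/(3^km)$ and $g_{ji}=\lceil LN^{-a^j_i}/2\rceil$. Let $S_j=\{s\in[L]^k:g_{ji}\text{ divides }s_i\text{ for all }i\}$, and let $S=\bigcup_jS_j$.
2. Given $T_t\sum_{r=1}^R\mathbf A_r\otimes\mathbf B_r$, translate the signal and the grids so that $t=0$.
3. Choose $s_j\in S_j$ and $c_j\in\{0,1\}^k$ coordinatewise. If $\psi^j_i=+$, take $0\le s_{ji}<g_{ji}$ and $c_{ji}=0$. If $\psi^j_i=-$, take $s_{ji}=0$ or $s_{ji}>L-g_{ji}$, and put $c_{ji}=\mathbf 1\{s_{ji}\ne0\}$. Let $Z_j$ be the cell $\{u:\varepsilon_{s_j}(u)=c_j\}$.
4. Put $\mathbf A'_j=\sum_rj^{r-1}\mathbf A_r$. If $u$ lies in at least $R$ of the cells $Z_j$, solve $\mathbf C[u]=\sum_{j:u\in Z_j}w_j(u)\mathbf A'_j$. Set all other $w_j(u)$ to zero.
5. Return $\sum_jT_{s_j}(\tau^{-c_j}\mathbf A'_j\otimes\mathbf B'_j)$, where $\mathbf B'_j(v)=w_j(v+s_j\bmod L)$.

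Unions of anisotropic grids are familiar from sparse-grid approximation (Smolyak, 1963). Step 4 is Reed–Solomon (1960) erasure coding, applied to the location factors. Each new location factor has at most $\sum_r\|\mathbf A_r\|_0$ nonzero entries, so sparse signals receive sparse approximants.

## 3 Theoretical Results

### 3.1 Key Assumptions

Throughout we assume $P\ge3R$. Theorem 1 needs nothing else.

The other theorems concern signals of bounded intensity. Let $\mathcal C_R$ consist of the sums of $R$ Kronecker products with $\|\mathbf C[u]\|\le1$ for all $u$. For $V\ge2$, define
$$
\mathcal E_k(R,m,V)=\min_{1\le|S|\le V}\ \sup_{t,\ \mathbf C\in\mathcal C_R}\ L^{-k}\operatorname{dist}^2\big(T_t\mathbf C,\mathcal M_m(S)\big),
$$
where the distance is in Frobenius norm. A view has at most $2^k$ cells, so (1) shows that this error vanishes when $m\ge2^kR$. For $m<R$ and large $L$, it stays bounded away from zero for all $V$, by Lemma 2 below. The range of interest is $R\le m<2^kR$.

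Our lower bounds on $\mathcal E_k$ all use the same signal:
$$
\mathbf C^\circ[u]=\phi_{n_r},\qquad r=u_1\bmod R,\qquad n_r=3re_1. \tag{2}
$$
It lies in $\mathcal C_R$, has $\|\mathbf C^\circ\|_F^2=L^k$, and has one nonzero entry in each location factor. For $R=1$ it is the block of ones used by Huang, Chen and Zhang. For every $S$, each of these lower bounds holds at $T_t\mathbf C^\circ$ for at least half of the offsets $t$.

The positive constants $c$ and $K$, and those implicit in $\asymp$, do not depend on $V$, $L$ or $P$. Conditions on $L$ are needed only for lower bounds.

### 3.2 Exact Error for Rank-One Signals

The Hamming covering radius of $S$ is $\rho(S)=\max_t\min_{s\in S}\#\{i:s_i\ne t_i\}$.

**Theorem 1 (Covering-radius formula).** For every nonempty $S$ and every $m\ge1$,
$$
\sup_{t,\ \mathbf A\ne0,\ \mathbf B\ne0}
\frac{\operatorname{dist}^2\big(T_t(\mathbf A\otimes\mathbf B),\mathcal M_m(S)\big)}{\|\mathbf A\otimes\mathbf B\|_F^2}
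=\Big(1-\frac m{2^{\rho(S)}}\Big)_+ .
$$

**Remark 1 (Interpretation).** If $|S|<L$, some residue is missed on every axis, so $\rho(S)=k$. For even $L\ge4$, the bound $1-m/4$ that motivates the half-shifted view therefore also holds against the two-view model, at another rank-one signal.

For $k=3$, the least number of views that represents every translated rank-one signal exactly is as follows.

| Terms $m$ | 1 | 2 or 3 | 4 to 7 | at least 8 |
|---|---|---|---|---|
| Views | $L^3$ | $\lceil L^2/2\rceil$ | $L$ | 1 |

The $L$ diagonal shifts give the third entry. The second uses the theorem of Kalbfleisch and Stanton (1969) that the smallest subset of $\mathbb Z_L^3$ with covering radius at most one has $\lceil L^2/2\rceil$ elements.

### 3.3 Optimal Rates for Matrix Images

The extremal signal in Theorem 1 concentrates at the corners of a patch. Under bounded intensity, the error instead decays as a power of $V$.

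**Theorem 2 (The staircase).** Let $k=2$.

(a) If $R\le m<2R$ and $L\ge KV$, then
$$
\mathcal E_2(R,m,V)\asymp V^{-(1-1/q)},\qquad q=1+\Big\lfloor\frac{\lceil m/2\rceil}{\lceil(2R-m)/2\rceil}\Big\rfloor .
$$

(b) If $m=2R$ and $L\ge KV\log V$, then
$$\frac c{V\log V}\le\mathcal E_2(R,m,V)\le \frac KV.$$

(c) If $2R<m<4R$ and $L\ge KV$, then
$$
\mathcal E_2(R,m,V)\asymp V^{-(1+1/q)},\qquad q=\Big\lfloor\frac{m-1}{2(m-2R)}\Big\rfloor .
$$

The first exponents are listed below.

| $R$ | Exponents for $m=R,R+1,\dots,4R-1$ |
|---|---|
| 1 | 1/2, 1, 2 |
| 2 | 1/2, 2/3, 1, 3/2, 2, 2 |
| 3 | 1/2, 2/3, 3/4, 1, 4/3, 2, 2, 2, 2 |
| 4 | 1/2, 1/2, 3/4, 4/5, 1, 5/4, 3/2, 2, 2, 2, 2, 2 |

The exponent is not a function of $m/R$ alone, as $(R,m)=(2,3)$ and $(4,6)$ show. The cause is a parity obstruction, proved in Lemma 1(b).

**Remark 2 (Which features of the design matter).** Two consequences of the proof bear on the original proposal.

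First, adding views is better than choosing among them. Suppose that all $m<4R$ terms must use one view, selected from $S$ after seeing the signal. For $L\ge KV\log V$, the worst-case error is then at least $c/(V\log V)$. Part (c) improves on this by a power of $V$.

Second, shifting all axes by the same amount is a poor design when $m<2R$. For large even $L$, the worst-case error stays bounded away from zero even if all $L$ diagonal shifts are available.

### 3.4 Higher-Order Tensors

Let $h(a,b)=\#\{i:a_i\le b_i\}$. For $1\le\mu<2^k$, define
$$
\alpha_k(\mu)=\sup_\xi\ \min\big\{|b|:\ b\in[0,\infty)^k,\ \ \mu\,\mathbb E_{a\sim\xi}2^{-h(a,b)}<1\big\}, \tag{3}
$$
where $\xi$ ranges over finitely supported distributions on $\Delta$. The minimum is attained in $[0,1]^k$. Indeed, $b=(1,\dots,1)$ is feasible, and each $b_i$ can be rounded down to zero or to a coordinate of an atom without changing $h$. The function $\alpha_k$ is nondecreasing.

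Formula (3) describes a Colonel Blotto game on the $k$ axes. The designer has budget one and the adversary has budget $|b|$. Each axis lost halves the designer's payoff.

**Theorem 3 (General order).**

(a) If $R\le m<2^kR$ and $L\ge KV(\log V)^{k-1}$, then
$$\mathcal E_k(R,m,V)\ge c\,\big(V(\log V)^{k-1}\big)^{-\alpha_k(m/R)}.$$

(b) If $0<\alpha<\alpha_k(\mu)$, there is $m_0=m_0(k,\mu,\alpha)$ such that, for every $R$ and every $m\ge\mu R+m_0$,
$$\mathcal E_k(R,m,V)\le KV^{-\alpha}.$$

(c) Put $\lambda_q=\dfrac{q}{(k-1)q+1}$ and $\theta_q=\dfrac{2q}{k(q+1)}$. For each integer $q\ge1$,
$$
\alpha_k(\mu)=
\begin{cases}
\lambda_q,& k\lambda_q\le\mu<k\lambda_{q+1},\\[2pt]
k-1+1/q,& 2^k/(1+\theta_q)\le\mu<2^k/(1+\theta_{q-1}).
\end{cases}
$$

The strategies behind (c) adapt classical solutions of Blotto games with unequal budgets (Gross and Wagner, 1950; Roberson, 2006). Our contribution is the reduction in (a) and (b).

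For $k=3$, part (c) gives the exponents $\frac13,\frac25,\frac37,\dots$ when $\mu<3/2$, and $\dots,\frac73,\frac52,3$ when $\mu>24/5$. The last jump can be located exactly at every rank.

**Theorem 4 (Third-order tensors).** Let $L\ge KV$. If $6R\le m<8R$, then $\mathcal E_3(R,m,V)\asymp V^{-3}$. If $m<6R$, then $\mathcal E_3(R,m,V)\ge cV^{-5/2}$.

## 4 Application to Signal-Plus-Noise Classification

Let $y$ be uniform on $\{0,1\}$ and let $\mathbf X=y\mathbf C^*+\sigma\mathbf G$, where $\mathbf G$ is an independent standard Gaussian tensor. The logistic model then holds, with coefficient $\mathbf C^*/\sigma^2$ and an intercept.

For $\hat{\mathbf C}\ne0$, the score $\langle\mathbf X,\hat{\mathbf C}\rangle$ is Gaussian in each class. The best rule based on it has error
$$\Phi\Big(-\frac{|\langle\mathbf C^*,\hat{\mathbf C}\rangle|}{2\sigma\|\hat{\mathbf C}\|_F}\Big),$$
where $\Phi$ is the standard normal distribution function. Since $\mathcal M_m(S)$ is closed under scalar multiplication, the infimum of this error over the model is
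$$
\Phi\Big(-\frac1{2\sigma}\sqrt{\|\mathbf C^*\|_F^2-\operatorname{dist}^2(\mathbf C^*,\mathcal M_m(S))}\Big). \tag{4}
$$
Every fitted classifier has test error at least (4), whatever the sample size, penalty or optimizer.

For example, take $k=3$, $m=2$, an even $L\ge4$, and translated rank-one signals with $\|\mathbf C^*\|_F=4\sigma$. The Bayes error is $\Phi(-2)\approx2.3\%$. Theorem 1 gives the worst case of (4).

| Views | $\rho$ | Worst-case error |
|---|---|---|
| Unshifted only | 3 | $\Phi(-1)\approx15.9\%$ |
| Unshifted and half-shifted | 3 | $\Phi(-1)\approx15.9\%$ |
| All $L$ diagonal shifts | 2 | $\Phi(-\sqrt2)\approx7.9\%$ |
| A covering code of size $\lceil L^2/2\rceil$ | 1 | $\Phi(-2)\approx2.3\%$ |

When $\|\mathbf C^*\|_F/\sigma$ is fixed, the excess of (4) over the Bayes error is comparable to the relative squared distance. For translates of the signal (2), the bounds of Theorems 2–4 are therefore also bounds on the smallest achievable worst-case excess error.

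## 5 Discussion and Conclusion

Summing shifted Kronecker terms can be much more accurate than selecting the best shift. The gain depends on the geometry of the shifts. Covering codes are optimal for unrestricted rank-one signals, and unions of anisotropic grids attain the optimal exponents for bounded matrix signals on large patches.

Several questions remain. Theorem 2(b) has a logarithmic gap. For $k\ge3$ we have not determined the exponent at every fixed pair $(R,m)$, nor evaluated (3) in the middle range, which is $3/2\le\mu\le24/5$ for $k=3$. The lower bounds in Theorems 2–4 do not cover patches that are small compared with $V$. Finally, adaptive searches for new shifts and subject-specific offsets lie outside our model.

## Supplementary Material

Since $T_{-t}\mathcal M_m(S)=\mathcal M_m(S-t)$, we may take $t=0$ once an offset has been chosen.

### A. Lower Bounds for Sums over Different Views

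The idea is to translate the columns near each corner of the patch by a different amount. This multiplies the rank of the signal by $2^k$. A term gains a factor of two only from the axes along which its grid does not separate those corners.

**Lemma 1.** Let $\hat{\mathbf C}=\sum_{j=1}^mT_{s_j}(\mathbf A_j\otimes\mathbf B_j)$. For each axis $i$, let $I_i^1,I_i^0\subset[L]$ be intervals of length $\ell_i$, with $I_i^1$ entirely to the left of $I_i^0$. Suppose that $R$ divides $\ell_1$, and that every function $u_i\mapsto\mathbf 1\{u_i<s_{ji}\}$ is constant on each of the two intervals. Let $J_j$ be the set of axes on which these two constants differ. Suppose that $\mathbf C[u]=\mathbf C^\circ[u]$ for all $u\in\prod_i(I_i^0\cup I_i^1)$.

(a) We have
$$\|\hat{\mathbf C}-\mathbf C\|_F^2\ge\frac{\prod_i\ell_i}R\Big(2^kR-\sum_j2^{k-|J_j|}\Big).$$

(b) Let $k=2$. Suppose that the $m$ sets $J_j$ consist of $\nu_0$ copies of $\emptyset$, $\nu_1$ copies of $\{1\}$ and $\nu_2$ copies of $\{2\}$. If $\nu_1,\nu_2$ are odd and $\nu_1+\nu_2=2(m-R)$, then
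$$\|\hat{\mathbf C}-\mathbf C\|_F^2\ge\frac{\ell_1\ell_2}{36R}.$$

*Proof of (a).* For $c\in\{0,1\}^k$, put $Q_c=\prod_iI_i^{c_i}$. If $u\in Q_c$, then $\varepsilon_{s_j}(u)_i=c_i$ for $i\in J_j$. The other coordinates of $\varepsilon_{s_j}(u)$ depend on neither $u$ nor $c$, and we absorb them by translating $\mathbf A_j$. By (1),
$$\hat{\mathbf C}[u]\in G_c:=\operatorname{span}\{\tau^{c|_{J_j}}\mathbf A_j:1\le j\le m\},$$
where $c|_J$ is $c$ with the coordinates outside $J$ set to zero. Each residue $r$ in (2) occurs $\prod_i\ell_i/R$ times in $Q_c$. Hence
$$
\|\hat{\mathbf C}-\mathbf C\|_F^2\ge\frac{\prod_i\ell_i}R\,\eta^2,\qquad
\eta^2:=\sum_{c}\sum_{r=0}^{R-1}\operatorname{dist}^2(\phi_{n_r},G_c). \tag{5}
$$

Put $F=\sum_c\tau^{-c}G_c$. The vector $\tau^{-c}\tau^{c|_{J_j}}\mathbf A_j$ depends only on the coordinates of $c$ outside $J_j$. Therefore $\dim F\le\sum_j2^{k-|J_j|}$.

The set $\Omega=\{n_r-c\}$ has $2^kR$ distinct elements. Let $\Pi_\Omega$ be the coordinate projection onto $\Omega$, and let $\Pi_F$ be the orthogonal projection onto $F$. Then
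$$
\eta^2\ge\sum_{n\in\Omega}\operatorname{dist}^2(\phi_n,F)=2^kR-\operatorname{tr}(\Pi_\Omega\Pi_F)\ge2^kR-\dim F. \tag{6}
$$
Together with (5), this proves (a).

*Proof of (b).* Choose subspaces $U_0,U_1,U_2$ of dimensions exactly $\nu_0,\nu_1,\nu_2$ that contain the translated factors $\mathbf A_j$ of the three groups. Enlarge $G_c$ to
$$G_c=U_0+\tau^{c_1e_1}U_1+\tau^{c_2e_2}U_2,$$
and define $\eta$ and $F$ accordingly. Then (5) and (6) still hold. Also $\dim G_c\le m$ and $\dim F\le4\nu_0+2\nu_1+2\nu_2=4R$. We assume $\eta\le1/6$ and derive a contradiction.

By (6),
$$\|(I-\Pi_\Omega)\Pi_F\|_F^2=\dim F-\operatorname{tr}(\Pi_\Omega\Pi_F)\le\eta^2.$$
So every $f\in F$ has squared norm at most $\eta^2\|f\|^2$ outside $\Omega$.

Put $\Lambda=\{n_0,\dots,n_{R-1}\}$ and $\Lambda_i=(\Lambda+e_i)\cup(\Lambda-e_i)$. Because $P\ge3R$, the sets $\Lambda,\Lambda_1,\Lambda_2$ are disjoint, and
$$\Omega\cap(\Omega+e_{3-i})=\Lambda\cup(\Lambda-e_i),\qquad i=1,2.$$
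If $f\in U_i$, both $f$ and $\tau^{-e_{3-i}}f$ lie in $F$. Hence $f$ has squared norm at most $2\eta^2\|f\|^2$ outside $\Lambda\cup(\Lambda-e_i)$.

Consider the quadratic form $\|f|_{\Lambda-e_i}\|^2-\|f|_\Lambda\|^2$ on $U_i$. Since $\nu_i$ is odd, the form is nonnegative or nonpositive on some subspace of dimension $(\nu_i+1)/2$. Take $c_i=0$ in the first case and $c_i=1$ in the second. Let $W_i\subset G_c$ be the image of that subspace under $\tau^{c_ie_i}$. Every $g\in W_i$ satisfies
$$
\|g|_{\Lambda_i}\|^2\ge(\tfrac12-\eta^2)\|g\|^2,\qquad\|g|_{\Lambda_{3-i}}\|^2\le2\eta^2\|g\|^2. \tag{7}
$$

Let $W_0=\operatorname{span}\{\phi_n:n\in\Lambda\}$. By (5), $\|f-\Pi_{G_c}f\|\le\eta\|f\|$ for $f\in W_0$. The dimensions of $W_0,W_1,W_2$ sum to
$$R+(\nu_1+\nu_2)/2+1=m+1.$$
So some nonzero triple $(f,g_1,g_2)\in W_0\times W_1\times W_2$ satisfies $\Pi_{G_c}f+g_1+g_2=0$. It follows that $\|f+g_1+g_2\|\le\eta\|f\|$.

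Let $M=\|g_i\|$ be the larger of $\|g_1\|$ and $\|g_2\|$. Then $\|f\|\le2M/(1-\eta)$, so $M>0$. Restrict $f+g_1+g_2$ to $\Lambda_i$, where $f$ vanishes. By (7),
$$\sqrt{\tfrac12-\eta^2}\le\sqrt2\,\eta+\frac{2\eta}{1-\eta}.$$
For $\eta\le1/6$, the left side exceeds $0.68$ and the right side is below $0.64$. Thus $\eta>1/6$, and (5) proves (b). ∎

**Proof of Theorem 1.** Take $t=0$, and choose a view at Hamming distance $h\le\rho(S)$. It has $2^h$ cells. By (1), the restriction of $\mathbf A\otimes\mathbf B$ to the columns in one cell is a single term in that view. Keeping the $\min(m,2^h)$ restrictions of largest norm proves the upper bound.

For the lower bound, choose an offset at distance at least $\rho(S)$ from every view, and move it to zero. Let $\mathbf A=\phi_0$, and let $\mathbf B$ be the indicator of $\{0,L-1\}^k$. The squared norm of this signal is $2^k$. Apply Lemma 1(a) with $R=1$, $I_i^1=\{0\}$ and $I_i^0=\{L-1\}$. Then $J_j=\{i:s_{ji}\ne0\}$, so the squared error is at least $2^k-m2^{k-\rho(S)}$. ∎

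For the remaining results, let $\delta_i(s,t)\in[0,1/2]$ be the circular distance between $s_i$ and $t_i$ in $\mathbb Z_L$, divided by $L$.

**Lemma 2.** Let $\hat{\mathbf C}$ be a sum of $m$ terms with views $s_1,\dots,s_m$. Let $x\in(0,1]^k$ satisfy $Lx_i\ge2(m+1)R$ for all $i$. Call term $j$ *far on axis $i$* if $\delta_i(s_j,t)\ge x_i$, and let $h_j$ count these axes. Suppose that one of the following holds.

(a) $\sum_j2^{-h_j}<R$.

(b) $k=2$, and there are disjoint groups of $\nu_1$ terms far on axis 1 and $\nu_2$ terms far on axis 2, where $\nu_1,\nu_2$ are odd and $\nu_1+\nu_2=2(m-R)$.

Then
$$L^{-k}\|\hat{\mathbf C}-T_t\mathbf C^\circ\|_F^2\ge\frac{\prod_ix_i}{36R(4m+4)^k}.$$

*Proof.* Take $t=0$ and put
$$\ell_i=R\Big\lfloor\frac{Lx_i}{2(m+1)R}\Big\rfloor\ge\frac{Lx_i}{4m+4}.$$
Divide the first $(m+1)\ell_i$ elements of $[L]$ into $m+1$ intervals of length $\ell_i$. Each of the $m$ functions $\mathbf 1\{u_i<s_{ji}\}$ is nonconstant on at most one of them. So all are constant on some interval, which we call $I_i^1$. Choose $I_i^0$ in the same way among the last $(m+1)\ell_i$ elements.

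Since $(m+1)\ell_i\le Lx_i/2$, these intervals are disjoint, and $J_j$ contains every axis on which term $j$ is far. If $\sum_j2^{-|J_j|}<R$, the bracket in Lemma 1(a) is a positive integer, and the claim follows. Otherwise we are in case (b). There $\sum_j2^{-|J_j|}\le m-(\nu_1+\nu_2)/2=R$, and equality forces exactly the pattern of Lemma 1(b). ∎

We will choose offsets at random. For fixed $s$ and uniform $t$, the variables $\delta_i=\delta_i(s,t)$ are independent, and
$$\Pr(\delta_i<x)\le3x\qquad\text{for }x\ge1/L. \tag{8}$$

### B. Upper Bounds from Covers

**Lemma 3.** Let $\alpha>0$. If there is an $(R,\alpha)$-cover with at most $m$ tiles, then
$$\mathcal E_k(R,m,V)\le(m+1)^k(3^km/V)^\alpha.$$

*Proof.* For $V\le3^km$, the zero approximant suffices. Otherwise run Algorithm 1. The grid $S_j$ has at most $\prod_i\lceil2N^{a_i^j}\rceil\le3^kN$ points, so $|S|\le V$. Step 3 is possible because any $g_{ji}$ cyclically consecutive residues contain a grid coordinate. Step 4 is possible because, by the Vandermonde determinant, the span of any $R$ of the $\mathbf A'_j$ contains every $\mathbf A_r$.

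By (1), the output reproduces every column that lies in at least $R$ of the cells $Z_j$. Its other columns are zero, and each contributes at most one to the squared error. It remains to count them.

For $u\in[L]^k$, put $y_i=\min(u_i+1,L-u_i)$. Let $\omega_i=-$ if $u_i<L/2$, and $\omega_i=+$ otherwise. Define
$$b_i=\max\big(\{0\}\cup\{a_i^j:\ y_i<LN^{-a_i^j}/2\}\big).$$
On axis $i$, the cell $Z_j$ omits at most $g_{ji}-1<LN^{-a_i^j}/2$ values. They are the smallest values if $\psi_i^j=+$ and the largest if $\psi_i^j=-$. So if $u\notin Z_j$, there is an axis with $a_i^j\le b_i$ and $\psi_i^j\ne\omega_i$, and tile $j$ does not survive $(b,\omega)$.

Consequently, a column in fewer than $R$ cells has $|b|\ge\alpha$. There are at most $(m+1)^k$ possible vectors $b$, and each arises from at most $\prod_iLN^{-b_i}=L^kN^{-|b|}$ columns. ∎

Concatenating an $(R,\alpha)$-cover and an $(R',\alpha)$-cover gives an $(R+R',\alpha)$-cover. Deleting one tile from an $(R+1,\alpha)$-cover gives an $(R,\alpha)$-cover.

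### C. Proof of Theorem 3

**Part (a).** Let $2\le N\le L$. We first show that, for a fixed view and uniform $t$,
$$\Pr\Big(\prod_i\delta_i<\frac1N\Big)\le\frac{3k+6^k(1+\log N)^{k-1}}N.$$
By (8), the event that some $\delta_i<1/N$ has probability at most $3k/N$. Outside it, choose integers $0\le j_i\le\log N$ with $2^{-j_i-1}\le\delta_i<2^{-j_i}$ for $i<k$. The product condition then forces $\delta_k<N^{-1}\prod_{i<k}2^{j_i+1}$. By (8), each choice of the $j_i$ contributes at most $6^k/N$. This proves the estimate.

Take $N=K_0V(\log V)^{k-1}$, with $K_0$ large in terms of $k$. By a union bound, at least half of the offsets satisfy
$$\prod_i\delta_i(s,t)\ge1/N\qquad\text{for all }s\in S. \tag{9}$$

Fix such an offset and any $m$ views in $S$. By (9), there are $a^j\in\Delta$ with $\delta_i(s_j,t)\ge N^{-a_i^j}$ for all $i$. Apply (3) to the empirical distribution of $a^1,\dots,a^m$. It yields $b\in[0,1]^k$ with
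$$|b|\le\alpha_k(m/R),\qquad\sum_j2^{-h(a^j,b)}<R.$$
With $x_i=N^{-b_i}$, term $j$ is far on every axis where $b$ hits $a^j$. Lemma 2(a) gives an error of at least $cN^{-|b|}$.

**Part (b).** Choose $\xi$ for which the minimum in (3) is at least $\alpha$. Let its atoms be $a^1,\dots,a^J$, with masses $\xi_j$. For each $j$ and each sign vector $\psi$, take $\lceil\mu R\xi_j/2^k\rceil$ copies of $(a^j,\psi)$. This uses at most $\mu R+2^kJ$ tiles.

Exactly $2^{k-h(a^j,b)}$ sign vectors survive at type $a^j$. For $|b|<\alpha$, the number of survivors is therefore at least $\mu R\,\mathbb E_\xi2^{-h(a,b)}\ge R$. Lemma 3 applies with $m_0=2^kJ$.

**Part (c).** For an integer $q\ge0$, define a random vector $Y\in\mathbb Z^k$ as follows. Choose an ordered pair of distinct coordinates uniformly, and choose $j$ uniformly from $\{0,\dots,q\}$. Put $(j,q-j)$ in those coordinates and zero elsewhere. For integers $0\le p_i\le q$,
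$$\Pr(Y_i>q-p_i)=\frac{2p_i}{k(q+1)}. \tag{10}$$
These events are disjoint if $\sum_ip_i\le q$, because $|Y|=q$. Write $z_q=(k-1)q+1$, and note that $1-\theta_q/2=1/(k\lambda_{q+1})$.

*First case, lower bound.* For $q\ge0$, take $a_i=(q+1-Y_i)/z_{q+1}$, which defines a point of $\Delta$. If $|b|<\lambda_{q+1}$, the integers $p_i=\lfloor z_{q+1}b_i\rfloor$ sum to at most $q$. Axis $i$ is hit exactly when $Y_i>q-p_i$. Thus $\mathbb Eh\le\theta_q$ and $\mathbb E2^{-h}\ge1-\theta_q/2$. This gives $\alpha_k(\mu)\ge\lambda_{q+1}$ for $\mu\ge k\lambda_{q+1}$.

*First case, upper bound.* For $q\ge1$, take $b=Y/z_q$, so $|b|=\lambda_q$. We claim that $\Pr(h\ge1)\ge\theta_q$ for each $a\in\Delta$. This is immediate if some $a_i=0$. Otherwise the integers $y_i=\lceil z_qa_i\rceil-1\ge0$ sum to at most $(k-1)q$. We can therefore choose integers $0\le p_i\le(q-y_i)_+$ with sum $q$. Each of the disjoint events in (10) implies a hit, which proves the claim.

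Hence $\mathbb E2^{-h}\le1-\theta_q/2$ for every $a$. After averaging over any $\xi$, some value of $b$ is feasible in (3) whenever $\mu<k\lambda_{q+1}$. So $\alpha_k(\mu)\le\lambda_q$ there.

*Second case, lower bound.* For $q\ge1$, take $a=Y/q$. If $|b|<k-1+1/q$, the integers $p_i=(q-\lfloor qb_i\rfloor)_+$ sum to at least $q$. Axis $i$ is not hit exactly when $Y_i>q-p_i$. Thus
$$\mathbb E2^{k-h}\ge1+\mathbb E(k-h)\ge1+\theta_q.$$
This gives $\alpha_k(\mu)\ge k-1+1/q$ for $\mu\ge2^k/(1+\theta_q)$.

*Second case, upper bound.* For $q\ge0$, take $b_i=1-Y_i/(q+1)$, so $|b|=k-1+1/(q+1)$. For $a\in\Delta$, the integers $p_i=(\lceil(q+1)a_i\rceil-1)_+$ sum to at most $q$. Axis $i$ is not hit exactly when $Y_i>q-p_i$. These events are disjoint, so $\mathbb E2^{k-h}\le1+\theta_q$. Averaging over $\xi$ gives $\alpha_k(\mu)\le k-1+1/(q+1)$ for $\mu<2^k/(1+\theta_q)$.

The four bounds together prove (c). ∎

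### D. Proof of Theorem 2

Put $D=|m-2R|$. In parts (a) and (c), $q$ is as in the statement.

#### D.1 Lower bounds

Theorem 3(c) and monotonicity give $\alpha_2(2)=1$. So the lower bound in part (b) follows from Theorem 3(a).

For parts (a) and (c), put $N=18(q+1)V$. By (8), for at least half of the offsets, no view in $S$ lies in any of the boxes
$$\{\delta_1<N^{-j/q},\ \delta_2<N^{-(q-j)/q}\},\qquad j=0,\dots,q.$$
Fix such an offset. Assign to each view the least integer $\kappa$ with $\delta_1\ge N^{-\kappa/q}$, and call it the *class* of the view. The box $j=q$ shows that $1\le\kappa\le q$. The box $j=\kappa-1$ shows that
$$\delta_1\ge N^{-\kappa/q},\qquad\delta_2\ge N^{-(q+1-\kappa)/q}. \tag{11}$$
Given $m$ terms, let $m_j$ be the number in class $j$. Put $M_j=m_1+\dots+m_j$ and $M_0=0$.

*Part (c).* Since $2Dq\le m-1$, some $m_j$ exceeds $2D$. Take $x=(N^{-j/q},N^{-(q+1-j)/q})$. By (11), terms in class $j$ are far on both axes, and all other terms are far on at least one. The sum in Lemma 2(a) is at most $m/2-m_j/4<R$. The error is therefore at least $cN^{-(1+1/q)}$.

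*Part (a).* For $1\le j\le q$, take $x=(N^{-(j-1)/q},N^{-(q-j)/q})$. Classes below $j$ are far on axis 1, and classes above $j$ are far on axis 2. Lemma 2 gives the required bound $cN^{-(1-1/q)}$ in either of two situations.

- If $m_j<D$, the sum in Lemma 2(a) is at most $(m+m_j)/2<R$.
- If $m_j=D$ and $M_{j-1}$ is odd, Lemma 2(b) applies with $\nu_1=M_{j-1}$ and $\nu_2=m-M_j$. Indeed, their sum is $m-D=2(m-R)$.

Suppose that neither situation occurs for any $j$. If $m$ is even, then $m\ge qD$, contrary to $q=1+\lfloor m/D\rfloor$.

If $m$ is odd, then $D$ is odd. We show by induction that $M_j\ge j(D+1)-1$, which is clear for $j=0$. If $M_{j-1}=(j-1)(D+1)-1$, this number is odd, so $m_j\ge D+1$. Otherwise $M_{j-1}\ge(j-1)(D+1)$, and $m_j\ge D$ suffices. At $j=q$ we obtain $m+1\ge q(D+1)$, contrary to $q=1+\lfloor(m+1)/(D+1)\rfloor$.

#### D.2 Four covers

Identify the type $(x,1-x)$ with $x$. It is hit on axis 1 if $x\le b_1$, and on axis 2 if $x\ge1-b_2$.

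**(I) A $(1,1)$-cover with two tiles.** Use one type with the signs $(+,+)$ and $(-,-)$. If $|b|<1$, at most one axis is hit, so one tile survives.

**(II) A $(q,1-1/q)$-cover with $2q-2$ tiles, for $q\ge2$.** Use the types $j/q$ for $1\le j<q$, each with the signs $(+,+)$ and $(-,-)$. If $|b|<1-1/q$, each type has a survivor, as in (I). The interval $(b_1,1-b_2)\subset(0,1)$ is longer than $1/q$, so it contains one of the types. Both tiles of that type survive, which gives $q$ survivors.

The next two covers use the types $j/q$ for $0\le j\le q$, where $q\ge1$. Suppose that $|b|<1+1/q$, and let $j_*$ be the largest index hit on axis 1. Indices above $j_*$ are not hit on axis 1. Indices below $j_*$ are not hit on axis 2, since otherwise $|b|\ge1+1/q$.

**(III) A $(2q+1,1+1/q)$-cover with $4q+4$ tiles.** Use all four sign vectors at every type. At least one tile survives at $j_*$, and at least two survive at each other index.

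**(IV) A $(q,1+1/q)$-cover with $2q+1$ tiles.** At index $q$ use the sign $(+,+)$. At index $q-i$, for $1\le i\le q$, use the two signs $(\pm,(-1)^i)$.

Each index below $j_*$ has a survivor, which settles the case $j_*=q$. If $j_*=q-i$ with $i\ge1$, those indices give $q-i$ survivors. Among the $2i-1$ tiles above $j_*$, exactly $i$ have second sign $(-1)^{i-1}$ and $i-1$ have second sign $(-1)^i$. If $\omega_2=(-1)^{i-1}$, the former survive. If $\omega_2=(-1)^i$, the latter survive, together with one tile at $j_*$. In both cases there are at least $q$ survivors.

#### D.3 Upper bounds

By Lemma 3, it suffices to assemble a cover of multiplicity $R$ from at most $m$ tiles.

*Part (a).* If $m$ is even, then $q=\lfloor2R/D\rfloor\ge2$. Take $D/2$ copies of (II) and $R-qD/2$ copies of (I). The multiplicity is $R$, and there are $2R-D=m$ tiles. If $m$ is odd, the pair $(R+1,m+1)$ has the same value of $q$. Build its cover and delete one tile.

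*Part (b).* Take $R$ copies of (I).

*Part (c).* The definition of $q$ gives $m\le2D(q+1)$, that is, $R\le Dq+D/2$.

If $R\le Dq$, write $R$ as a sum of at most $D$ positive integers $q'\le q$. Use (IV) for each $q'$. Every exponent is at least $1+1/q$, and there are at most $2R+D=m$ tiles.

Otherwise put $f=R-Dq\le D/2$. Take $f$ copies of (III) and $D-2f$ copies of (IV). The multiplicity is $Dq+f=R$, and there are $2R+D=m$ tiles. ∎

**Proof of Remark 2.** For the first claim, choose $t$ as in (9). If all terms use the view $s$, take $x_i=\delta_i(s,t)\ge1/N$. The sum in Lemma 2(a) is $m/4<R$, and $x_1x_2\ge1/N$.

For the second claim, take $t=(0,L/2)$. Every diagonal view has $\delta_1+\delta_2=1/2$. With $x=(1/4,1/4)$, the sum in Lemma 2(a) is at most $m/2<R$. ∎

### E. Proof of Theorem 4

Put $N=72V$. By (8), for at least half of the offsets, every view in $S$ has two properties: all three $\delta_i$ are at least $1/N$, and at most one of them is below $N^{-1/2}$.

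If $m<8R$, Lemma 2(a) with $x=(1/N,1/N,1/N)$ gives the lower bound $cN^{-3}$.

If $m<6R$, choose an axis $i$ on which at most $m/3$ terms have $\delta_i<N^{-1/2}$. Put $x_i=N^{-1/2}$, and set the other two coordinates to $1/N$. The sum in Lemma 2(a) is at most $(m+m/3)/8<R$. This gives the lower bound $cN^{-5/2}$.

For the upper bound, take two tiles of type $e_i$ for each axis $i$. Their signs are $(+,+,+)$ and $(-,-,-)$ with coordinate $i$ reversed. Every nonconstant $\omega$ is the sign vector of one of these six tiles, which then survives.

If $\omega$ is constant and $|b|<3$, choose $i$ with $b_i<1$. The tile whose signs differ from $\omega$ only at $i$ has type $e_i$ and is not hit on that axis, so it survives. The six tiles therefore form a $(1,3)$-cover. Take $R$ copies and apply Lemma 3. ∎
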